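\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\clco}{\overline{\mathrm{conv}}\,}
\newcommand{\clcone}{\overline{\mathrm{cone}}\,}
\DeclareMathOperator{\co}{conv}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\lin}{span}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{A universal quartic for the $K$-epigraph identity}
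\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We ask for which cones $K$ the closed convex hull of the graph of a polynomial map, restricted to a closed convex domain, can equal its $K$-epigraph. We exhibit one quartic map $\R^{m+3}\to\R^m$ which, on suitable domains, has this property for every closed convex cone in $\R^m$, up to an orthogonal transformation of the cone. For $m\geq3$ the degree is optimal. Indeed, for pointed $K$, a polynomial map in $n$ variables yields only linear images of the $n\times n$ positive semidefinite cone if its degree is at most three, if $n\leq2$, or if its domain is semialgebraic. For every nonzero pointed closed convex cone, we also determine the least number of variables to within an additive error of four.
\end{abstract}

\noindent
{\bf MSC2020 Subject Classification:} 52A41, 14P10, 90C22, 90C25

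\section{Introduction}

\paragraph{Motivation}
By a result of Burke, Gao and Hoheisel \cite[Corollary 9]{BGH}, the pairs $(X,Y)$ with $Y\succeq\frac12XX^T$ form the closed convex hull of the graph of $X\mapsto\frac12XX^T$. Starting from this example, Gissler and Hoheisel \cite{GH} investigate the identity
\begin{equation}\label{eq:Q}
\clco(\gph F)=\{(x,b)\mid x\in D,\ b-F(x)\in K\}
\end{equation}
for a map $F:D\to\bE$ and a cone $K$ in a Euclidean space $\bE$. The set on the right is the {\em $K$-epigraph} of $F$. If \eqref{eq:Q} holds, we say that $F$ {\em realizes} $K$.

The cones in their examples are semidefinite or polyhedral, and one may hope that the existence of a simple map realizing $K$ says something about $K$. We therefore ask: {\em Which cones are realized by polynomial maps, and what degree and how many variables does this take?}

\paragraph{Related work}
Pennanen \cite[Lemma 6.1]{Pen} describes, by scalarization, the smallest closed convex cone $K_F$ with respect to which $F$ is convex. The work closest to ours is \cite{GH}, which we cite in its version of July 2021. It introduces the cone $K^F$ of vertical recession directions of $\clco(\gph F)$. For continuous maps on closed convex domains, its Corollary 35 says that \eqref{eq:Q} amounts to $K=K^F=K_F$. It also states the necessary condition $K\subset-K^\circ$, which is incorrect (Remark \ref{rem:GH}). The part of \cite{GH} on composite functions has been taken up by Vielma \cite{Vie}. We know of no published description of the cones that polynomial maps realize.

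We borrow three devices. Unwanted terms in a Hessian are absorbed by an added convex polynomial, as in \cite{AOPT}. Sublevel sets are brought into a standard position by linear maps, as in the theory of the Monge--Amp\`ere equation \cite{Caf}. Facets are counted by the degree of a determinant, as in \cite[Section 5.1]{SPW}.

\paragraph{Road map and contributions}
Section \ref{sec:Prelim} collects the tools. In Section \ref{sec:Univ} we fix a unit vector $e\in\bE$ and consider the quartic
\begin{equation}\label{eq:Quartic}
Q(z,t,s,y)=s^3z+\Big[(|z|^2-st)^2+y^3+y(|z|^2+t^2+s^2)\Big]e,\qquad (z,t,s,y)\in\bE\times\R^3.
\end{equation}
Our main result, Theorem \ref{th:Univ}, shows that every closed convex cone with $e$ in its relative interior is realized by the restriction of $Q$ to a closed convex set. If the cone is not a subspace, we can even make it $K_F$ while prescribing any closed convex subcone containing $e$ as $K^F$.

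Section \ref{sec:Rigid} gives the matching lower bounds. By Theorem \ref{th:Rigid}, a pointed cone realized by a polynomial map in $n$ variables is a linear image of $\bS^n_+$ in each of the following cases:
\begin{itemize}
\item the domain is semialgebraic or, more generally, definable in an o-minimal structure;
\item the degree is at most three;
\item $n\leq2$.
\end{itemize}
In these cases one obtains only pointed cones that already come from linear images of $x\mapsto xx^T$.

In Section \ref{sec:Var} we count variables. If the extreme rays of a nonzero pointed closed convex cone have a Zariski closure of dimension $\zeta$, then the least number of variables lies between $\zeta$ and $\zeta+4$ (Theorem \ref{th:Var}). A pointed polyhedral cone with $N\geq3$ extreme rays needs exactly three variables, but exactly $N$ if the domain has to be semialgebraic (Proposition \ref{prop:Poly}).

\medskip\noindent
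{\em Notation:} We write $|\cdot|$ for the Euclidean norm, $\bB$ for the closed unit ball, and $\bS^n_+\subset\bS^n$ for the positive semidefinite cone. The closed convex conical hull of $S$ is $\clcone S$. Its horizon cone $S^\infty$ consists of the limits of $\lambda_kx_k$ with $\lambda_k\downarrow0$ and $x_k\in S$. The dual cone of $K$ is $K^*:=-K^\circ$. A {\em form} is a homogeneous polynomial map, and $F''(x)[w,w]$ is the second derivative of $F$ at $x$ in the direction $w$.

\section{Preliminaries}\label{sec:Prelim}

By a {\em polynomial map} $F:D\to\bE$ {\em in $n$ variables} we mean the restriction of a polynomial map $\R^n\to\bE$, denoted by the same letter, to a nonempty closed convex set $D\subset\R^n$. For a continuous map on $\R^n$, these properties of $D$ are forced by \eqref{eq:Q}. The map is {\em $K$-convex} if its $K$-epigraph is convex. For a closed convex cone $K$, this means that $\ip uF$ is convex on $D$ for all $u\in K^*$. The smallest such cone is $K_F$, and
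\[
K^F:=\{b\in\bE\mid(0,b)\in[\clco(\gph F)]^\infty\}.
\]
Part a) below is a special case of \cite[Corollary 35]{GH}.

\begin{lemma}\label{lem:Basic}
Let $F:D\to\bE$ be a polynomial map.
\begin{itemize}
\item[a)] We have $K^F\subset K_F$, and $F$ realizes $K$ if and only if $K=K^F=K_F$.
\item[b)] If $\ip uF$ is bounded below on $D$, then $u\in(K^F)^*$.
\item[c)] If $\inter D\neq\emptyset$, then $K_F=\clcone\{F''(x)[w,w]\mid x\in D,\ w\in\R^n\}$.
\end{itemize}
\end{lemma}

\begin{proof}
a) The $K_F$-epigraph is closed and convex, so
\[
\gph F+\{0\}\times K^F\subset\clco(\gph F)\subset\gph F+\{0\}\times K_F.
\]
This gives the inclusion and the sufficiency. If \eqref{eq:Q} holds, then $K$ is closed and convex, and $K_F\subset K\subset K^F$.

b) The function $(x,b)\mapsto\ip ub$ is bounded below on $\clco(\gph F)$, hence nonnegative on its horizon cone.

c) Apply the Hessian test for convexity to the functions $\ip uF$ and dualize.
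\end{proof}

\begin{remark}[Normalization]\label{rem:Norm}
Suppose that $F$ realizes $K\neq\{0\}$. We may replace $\R^n$ by the affine hull of $D$, move the origin, and subtract an affine map from $F$, without affecting \eqref{eq:Q}. We can thus arrange that $0\in\inter D$, $F(0)=0$ and $F'(0)=0$, and we then call $F$ {\em normalized}. In this case the gradient inequality gives $F(D)\subset K$.
\end{remark}

We use the following facts on semialgebraic sets $Z$ \cite[Section 2.8]{BCR}. The Zariski closure of $Z$ has the same dimension as $Z$, semialgebraic maps do not increase dimension, and $\dim(\cl Z\setminus Z)<\dim Z$ if $Z\neq\emptyset$. The dimension of an irreducible real algebraic set is the transcendence degree of its function field, and its proper algebraic subsets have smaller dimension.

A set is {\em definable} if it belongs to an o-minimal structure on the real field, with real parameters allowed. Semialgebraic sets are definable. Besides the stability of such a structure under first-order definitions, we need only that a definable function on $(0,\infty)$ is eventually monotone \cite[Chapter 3]{vdD}.

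\section{Which cones occur?}\label{sec:Univ}

Given a form $G:\R^q\to\bE$ of degree $d\geq4$ and a closed convex cone $K$, put
\[
\Theta:=\{\theta\in\R^q\mid G''(\theta)[w,w]\in K\ \ \forall w\in\R^q\}.
\]
The sets $\Theta$ and $G(\Theta)$ are cones, in general not convex. Euler's identities
\begin{equation}\label{eq:Euler}
G''(\theta)[\theta,w]=(d-1)G'(\theta)w,\qquad G''(\theta)[\theta,\theta]=d(d-1)G(\theta)
\end{equation}
show that $G(\Theta)\subset K$. We first prove that $K$ can be realized whenever it has interior points and is generated by $G(\Theta)$. We then construct suitable forms.

\subsection{Construction of the domain}

The domain will be a sum of segments of rapidly increasing lengths and slopes, lying over directions in $\Theta$. A point that mixes several of these directions has a large last coordinate $y$, and a term of degree $d-1$ then restores convexity. At the far ends of the segments that determine $K^F$, this term is negligible.

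\begin{theorem}\label{th:Glue}
Let $L\subset K\subset\bE$ be closed convex cones with $0\neq e\in L\cap\inter K$, where $L=K$ if $K=\bE$. Let $G:\R^q\to\bE$ be a form of degree $d\geq4$ such that
\[
K=\clcone G(\Theta)\quad\text{and}\quad L=\clcone\big(L\cap G(\Theta)\big).
\]
Then there is a closed convex set $D\subset\R^{q+1}$ with nonempty interior on which
\[
F(x,y):=G(x)+\psi(x,y)e,\qquad\psi(x,y):=y^{d-1}+y^{d-3}|x|^2,
\]
satisfies $K_F=K$ and $K^F=L$.
\end{theorem}

\begin{proof}
By separability, there are unit vectors $\theta_1,\theta_2,\ldots\in\Theta$ with
\[
L=\clcone\{G(\theta_j)\mid j\text{ odd}\},\qquad K=\clcone\{G(\theta_j)\mid j\text{ even}\}.
\]
We list them so that each $\theta_j$ recurs at infinitely many indices of the same parity. For a constant $M\geq2$, to be fixed below, set $R_0:=1$ and
\[
\kappa_j:=MR_{j-1},\qquad
r_j:=\begin{cases}\kappa_j^{d},&j\text{ odd},\\ \kappa_j^{d-2},&j\text{ even},\end{cases}
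\qquad R_j:=R_{j-1}+r_j\qquad(j\geq1).
\]
Note that $\kappa_j\uparrow\infty$. Let $D_0$ consist of all $(x,y)$ with
\[
x=\theta_0+\sum_{j\geq1}\rho_j\theta_j,\qquad y\geq M+\sum_{j\geq1}\kappa_j\rho_j,
\]
where $\theta_0\in\bB$, $0\leq\rho_j\leq r_j$, and only finitely many $\rho_j$ are nonzero. This set is convex with nonempty interior. We take $D:=\cl D_0$.

For a point of $D_0$, represented as above, put $\rho_0:=1$, $\rho:=\sum_{j\geq0}\rho_j$ and $\sigma:=\sum_{0\leq i<j}\rho_i\rho_j$. Since $\sigma\leq\sum_{j\geq1}R_{j-1}\rho_j$, we have
\begin{equation}\label{eq:Size}
|x|\leq\rho\leq1+\sigma\leq y/M.
\end{equation}
Let $P$ be a form of degree $k\geq2$ with values in a normed space, and expand $P(x)$ multilinearly. The constant index tuples contribute $P(\theta_0)+\sum_{j\geq1}\rho_j^kP(\theta_j)$. In every other tuple $(j_1,\dots,j_k)$ some index differs from $j_1$, so the weights $\rho_{j_1}\cdots\rho_{j_k}$ of these tuples sum to at most $2(k-1)\sigma\rho^{k-2}$. Hence
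\begin{equation}\label{eq:Mixed}
\Big\|P(x)-\sum_{j\geq1}\rho_j^kP(\theta_j)\Big\|\leq c_P\,\rho^{k-2}\,\frac yM,
\end{equation}
where $c_P$ depends only on $P$.

\smallskip\noindent
`$K_F\subset K$': Choose $\delta>0$ with $e+\delta\bB\subset K$. By \eqref{eq:Size} and \eqref{eq:Mixed} for $P=G''$, the vector $G''(x)[w,w]$ is within distance $c_{G''}(y/M)^{d-3}|w|^2$ of $K$. Fix $M$ so that $c_{G''}\leq\delta M^{d-3}$. Then
\[
G''(x)[w,w]+y^{d-3}|w|^2e\in K\qquad\forall(x,y)\in D_0,\ w\in\R^q.
\]
Put $p:=d-3\geq1$. As $|x|\leq y/2$, the second derivative of $\psi$ in the direction $(w,\eta)$ is
\begin{multline*}
\big((p+2)(p+1)y^p+p(p-1)y^{p-2}|x|^2\big)\eta^2+4py^{p-1}\eta\ip xw+2y^p|w|^2\\
\geq y^p\big(p^2\eta^2-2p|\eta||w|+2|w|^2\big)\geq y^p|w|^2.
\end{multline*}
Thus all second directional derivatives of $F$ lie in $K$ on $D_0$, and by continuity on $D$. Lemma \ref{lem:Basic} c) gives $K_F\subset K$.

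\smallskip\noindent
`$K\subset K_F$': The points $X_j:=(r_j\theta_j,2\kappa_jr_j)$ belong to $D_0$. For even $j$,
\[
r_j^{2-d}F''(X_j)[(\theta_j,0),(\theta_j,0)]=d(d-1)G(\theta_j)+2^{d-2}\kappa_j^{-1}e.
\]
These vectors lie in $K_F$. Passing to the limit along the recurrences of a given $\theta_j$ shows that $G(\theta_j)\in K_F$.

\smallskip\noindent
`$L\subset K^F$': As $j\to\infty$ through odd values, $r_j^{-d}X_j\to0$ and $r_j^{-d}F(X_j)=G(\theta_j)+O(1/\kappa_j)$. The same passage to the limit shows that $(0,G(\theta_j))\in(\gph F)^\infty$ for every odd $j$.

\smallskip\noindent
`$K^F\subset L$': We may assume $K\neq\bE$. For even $j\geq2$ we have $\rho_j^d\leq r_j\rho_j^{d-1}=(\kappa_j\rho_j)^{d-1}/\kappa_j$. Splitting the sums at any index $J\geq1$ therefore gives
\[
\rho\leq R_{J-1}+\frac y{\kappa_J},\qquad\sum_{j\geq2\text{ even}}\rho_j^d\leq R_{J-1}^d+\frac{y^{d-1}}{\kappa_J}.
\]
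Since $J$ is arbitrary, the left sides are $o(y)$ and $o(y^{d-1})$, respectively, uniformly on $D_0$ as $y\to\infty$. By \eqref{eq:Mixed} for $P=G$, the distance from $G(x)$ to $L$ is then $o(y^{d-1})$. If $u\in L^*$ and $\ip ue>0$, it follows that
\[
\ip u{F(x,y)}\geq\ip ue\,y^{d-1}-o(y^{d-1}).
\]
As $|x|\leq y$, the function $\ip uF$ is bounded below on $D$, and $u\in(K^F)^*$ by Lemma \ref{lem:Basic} b). Such $u$ are dense in $L^*$, because any nonzero $a\in K^*\subset L^*$ has $\ip ae>0$. Hence $L^*\subset(K^F)^*$, which proves the last inclusion.
\end{proof}

\subsection{Construction of the form}

The next lemma produces points of $\Theta$ with prescribed image. It uses the curvature of the graph of a scalar function $\varphi$ to dominate the derivatives of a given map $\gamma$.

\begin{lemma}\label{lem:Form}
Let $K$ be a closed convex cone with $e+\delta\bB\subset K$, where $\delta>0$. Let $\gamma:\R^q\to\bE$ and $\varphi:\R^q\to\R$ be polynomial, and let $G$ be a form of degree $d\geq4$ on $\R^{q+2}$ with
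\[
G(\xi,t,1)=\gamma(\xi)+(\varphi(\xi)-t)^2e.
\]
Suppose that $c>0$ and $\xi\in\R^q$ satisfy $\gamma(\xi)-(c+1)e\in K$ and
\begin{equation}\label{eq:Curv}
2\varphi''(\xi)[w,w]\geq\frac{|\gamma''(\xi)[w,w]|}{\delta}+\frac{|\gamma'(\xi)w|^2}{c\delta^2}\qquad\forall w\in\R^q.
\end{equation}
Then $\gamma(\xi)+e\in G(\Theta)$.
\end{lemma}

\begin{proof}
The point $\theta:=(\xi,\varphi(\xi)-1,1)$ has $G(\theta)=\gamma(\xi)+e$, and we show that $\theta\in\Theta$. A nonzero $u\in K^*$ can be scaled so that $\ip ue=1$, and then $|u|\leq1/\delta$ and $\ip u{G(\theta)}\geq c+2$. Write an arbitrary direction as $W=(w,\tau,0)+\lambda\theta$, and put $\omega:=\varphi'(\xi)w-\tau$ and $\Lambda:=(d-1)\lambda$. Suppressing the argument $\xi$, we get from \eqref{eq:Euler} that
\begin{align*}
\ip u{G''(\theta)[W,W]}
&=\ip u{\gamma''[w,w]}+2\varphi''[w,w]+2\omega^2\\
&\qquad+2\Lambda\big(\ip u{\gamma'w}+2\omega\big)+\tfrac d{d-1}\Lambda^2\ip u{G(\theta)}\\
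&\geq\ip u{\gamma''[w,w]}+2\varphi''[w,w]+2(\omega+\Lambda)^2+2\Lambda\ip u{\gamma'w}+c\Lambda^2\\
&\geq\ip u{\gamma''[w,w]}+2\varphi''[w,w]-\ip u{\gamma'w}^2/c.
\end{align*}
The last expression is nonnegative by \eqref{eq:Curv}.
\end{proof}

\subsection{The universal quartic}

\begin{theorem}\label{th:Univ}
Let $e\in\bE$ be a unit vector and let $Q$ be given by \eqref{eq:Quartic}. Let $L\subset K\subset\bE$ be closed convex cones with $e\in L\cap\ri K$, where $L=K$ if $K$ is a subspace. Then there is a closed convex set $D\subset\bE\times\R^3$ such that $F:=Q|_D$ satisfies
\[
K_F=K\quad\text{and}\quad K^F=L.
\]
In particular, every closed convex cone in $\bE$ is, after an orthogonal transformation, realized by a restriction of $Q$.
\end{theorem}

\begin{proof}
Restricting $z$ to $\lin K$, we may assume that $e+\delta\bB\subset K$ for some $\delta>0$. Apply Lemma \ref{lem:Form} with
\[
\gamma(z)=z,\qquad\varphi(z)=|z|^2,\qquad G(z,t,s)=s^3z+(|z|^2-st)^2e,\qquad c=\delta^{-2}.
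\]
Condition \eqref{eq:Curv} reads $4|w|^2\geq|w|^2$, so $G(\Theta)\supset K+(c+2)e$. Being a cone, $G(\Theta)$ contains $\inter K$, and hence $L+\varepsilon e$ for all $\varepsilon>0$. The hypotheses of Theorem \ref{th:Glue} are therefore met, and the map in that theorem is $Q$.

For the last assertion take $L=K$ and use Lemma \ref{lem:Basic} a). The relative interior of a nonzero convex cone contains a unit vector, which can be moved to $e$. The cone $\{0\}$ is realized on a single point.
\end{proof}

\begin{remark}\label{rem:GH}
It is stated in \cite[Proposition 36 and Corollary 37]{GH} that \eqref{eq:Q} implies $K\subset K^*$. The argument applies a criterion for closed convex functions to $\ip uF$, $u\in K$, before this function is known to be convex. A counterexample is $x_1^2b_1+x_2^2b_2$ on $\R^2$, with linearly independent $b_1,b_2$ and $\ip{b_1}{b_2}<0$. Theorem \ref{th:Univ} shows that no other condition can take its place: beyond closedness and convexity, \eqref{eq:Q} imposes nothing on $K$, even for maps of degree at most four.
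\end{remark}

\section{When is \boldmath$K$ an image of the semidefinite cone?}\label{sec:Rigid}

Given a polynomial map $F$ and a vector $a\in\bE$, we call $u\in\bE$ {\em critical on} a set $D$ if
\[
\inf_{x\in D}\ip{u-\varepsilon a}{F(x)}=-\infty\qquad\forall\varepsilon>0.
\]
If $F:D\to\bE$ realizes $K$ and $a\in\inter K^*$, then every $u\in\bd K^*$ is critical on $D$. This follows from Lemma \ref{lem:Basic} b), since $u-\varepsilon a\notin K^*$. Moreover, if $u$ is critical and $\ip uF\geq0$ on $D$, there are $x_k\in D$ with
\begin{equation}\label{eq:Crit}
\ip a{F(x_k)}\to\infty\quad\text{and}\quad\frac{\ip u{F(x_k)}}{\ip a{F(x_k)}}\to0.
\end{equation}

\subsection{Definable domains}

In Theorem \ref{th:Glue}, different directions of $K$ appear at different scales. On a definable domain, one rescaled limit of $F$ detects all critical vectors at once.

\begin{lemma}\label{lem:Pencil}
Let $F:D\to\bE$ be a polynomial map in $n$ variables, with $D$ definable, $0\in\inter D$, $F(0)=0$ and $F'(0)=0$. Let $C\subset\bE$ be a convex cone with $a\in\inter C$ such that $\ip uF$ is convex on $D$ for all $u\in C$. Let $U\subset C$ be a nonempty set of vectors that are critical on $D$. Then, for some $1\leq l\leq n$, there is a linear map $B:\bE\to\bS^l$ with
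\[
B(a)=I,\qquad B(C)\subset\bS^l_+,\qquad\det B(u)=0\quad\forall u\in U.
\]
\end{lemma}

\begin{proof}
Put $g:=\ip aF$. On $D$ we have $\ip uF\geq0$ for all $u\in C$, and hence $|F|\leq cg$ for some $c>0$. The map $F$ factors through the orthogonal projection along $V:=\{v\mid F'(\cdot)v\equiv0\}$. Replacing $D$ by the closure of its projection, we may assume $V=\{0\}$.

For $t>0$, the set $S_t:=\{x\in D\mid g(x)\leq t\}$ is a closed convex neighborhood of $0$. If $v$ is a recession direction and $x\in S_t$, the polynomial $\tau\mapsto F(x+\tau v)$ is bounded on $\R_+$, hence constant. Then $F'(\cdot)v$ vanishes on $S_t$, so $v\in V$. Thus $S_t$ is compact.

Among the $n\times n$ matrices with columns in $S_t$, let $T_t$ maximize the absolute value of the determinant. Let $\Delta$ be the convex hull of $0$ and the coordinate vectors. By Cramer's rule,
\begin{equation}\label{eq:Box}
\Delta\subset T_t^{-1}S_t\subset[-1,1]^n.
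\end{equation}
The polynomials $F_t(\xi):=F(T_t\xi)/t$ have bounded degree and are uniformly bounded on $\Delta$. Along some sequence $t_k\to\infty$ they therefore converge coefficientwise to a polynomial $\Phi$, with $\Phi(0)=0$ and $\Phi'(0)=0$. The linear map
\[
B_0(u):=\int_\Delta\nabla^2\ip u\Phi(\xi)\,d\xi
\]
sends $C$ into $\bS^n_+$. We claim that for each $u\in U$ there is a vector $v$ with
\begin{equation}\label{eq:Kernel}
v^TB_0(u)v=0<v^TB_0(a)v.
\end{equation}

By \eqref{eq:Crit}, $g$ takes every positive value on $D$, and
\[
\mu(t):=\min\{\ip u{F(x)}/t\mid x\in D,\ g(x)=t\}
\]
has lower limit $0$ as $t\to\infty$. Since $\mu$ is definable, $\mu(t)\to0$. For fixed $s\geq1$ we can thus choose $\xi_k\in T_{t_k}^{-1}D$ with
\[
\ip a{F_{t_k}(\xi_k)}=s,\qquad\ip u{F_{t_k}(\xi_k)}=s\mu(st_k)\to0.
\]
Convexity of $g$ gives $\xi_k/s\in T_{t_k}^{-1}S_{t_k}$, so $\{\xi_k\}$ has a cluster point $\xi^s$. For $\xi\in\Delta$ and $\lambda\in[0,1]$, convexity and \eqref{eq:Box} yield in the limit
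\[
0\leq\ip u{\Phi((1-\lambda)\xi+\lambda\xi^s)}\leq\ip u{\Phi(\xi)},\qquad
\ip a{\Phi(\lambda\xi^s)}\geq1\ \text{ if }\|\lambda\xi^s\|_\infty>1.
\]
As $\ip a{\Phi(\xi^s)}=s$, we have $\|\xi^s\|_\infty\to\infty$ for $s\to\infty$. Let $v$ be a cluster point of $\xi^s/\|\xi^s\|_\infty$. Taking $\lambda=\tau/\|\xi^s\|_\infty$, we obtain
\[
0\leq\ip u{\Phi(\xi+\tau v)}\leq\ip u{\Phi(\xi)}\quad(\xi\in\Delta,\ \tau\geq0),\qquad\ip a{\Phi(\tau v)}\geq1\quad(\tau>1).
\]
By the first relation, the polynomial $\tau\mapsto\ip u{\Phi(\xi+\tau v)}$ is constant, so $v^TB_0(u)v=0$. If also $v^TB_0(a)v=0$, then $\ip a{\Phi''(\cdot)[v,v]}$ would vanish on $\Delta$, hence everywhere. This would give $\ip a{\Phi(\tau v)}=0$ for all $\tau$, contradicting the second relation. So \eqref{eq:Kernel} holds.

For any $u\in\bE$ we have $B_0(a)\pm\varepsilon B_0(u)\succeq0$ for small $\varepsilon>0$, whence $\ker B_0(a)\subset\ker B_0(u)$. The quadratic forms $B_0(u)$ thus descend to $\R^n/\ker B_0(a)$, where the vectors $v$ in \eqref{eq:Kernel} remain nonzero. Expressing these forms in a basis orthonormal for $B_0(a)$ gives $B$.
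\end{proof}

\subsection{Two variables}

\begin{lemma}\label{lem:Two}
Let $F:D\to\bE$ be a normalized polynomial map in two variables that realizes a pointed cone $K\neq\{0\}$, and let $a\in\inter K^*$. Then $\dim K\leq2$, or there is a closed convex semialgebraic neighborhood $D'\subset D$ of $0$ on which every $u\in\bd K^*$ is critical.
\end{lemma}

\begin{proof}
For $v\in\R^2$, let $b(v)$ be the leading coefficient of $\tau\mapsto F(\tau v)$, with $b(v):=0$ if this polynomial vanishes. Let $u\in\bd K^*$ and choose $x_k$ as in \eqref{eq:Crit}, with $x_k/|x_k|\to v\in D^\infty$. We claim that, for every $w\notin\R v$,
\begin{equation}\label{eq:Lead}
u\text{ is orthogonal to a nonzero element of }\{b(v),b(w)\}.
\end{equation}

Write $x_k=\alpha_kv+\beta_kw$, so that $\alpha_k\to\infty$ and $\beta_k/\alpha_k\to0$. Let
\[
F(\alpha v+\beta w)=\sum_{i,j}\alpha^i\beta^jc_{ij},\qquad\mu_k:=\max\{|\alpha_k^i\beta_k^j|\mid c_{ij}\neq0\}.
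\]
Then $F(x_k)=O(\mu_k)$, so $\mu_k\to\infty$. Along a subsequence, $F(p\alpha_kv+q\beta_kw)/\mu_k$ converges coefficientwise to a nonzero polynomial $\Phi(p,q)$.

For $\tau\in[0,1]$ we have $0\leq\ip u{F(\tau x_k)}\leq\ip u{F(x_k)}=o(\mu_k)$. Hence each homogeneous part of $\ip uF$ is $o(\mu_k)$ at $x_k$. Within such a part, the term with the lowest power of $\beta_k$ dominates the others. Every single term is therefore $o(\mu_k)$, that is, $\ip u\Phi\equiv0$.

Next we show that $\Phi$ contains a pure power of $p$ or of $q$. Suppose that $\Phi(p,0)\equiv0$. On the half-strip $0\leq q\leq1$, $p\geq q$, we have
\[
p\alpha_kv+q\beta_kw=qx_k+(p-q)\alpha_kv\in D.
\]
So $\ip a\Phi$ is convex there and bounds a positive multiple of $|\Phi|$. It vanishes on the ray $q=0$, and is thus nonincreasing in $p$ on the half-strip. Hence $\Phi$ is bounded on horizontal rays in the half-strip, so it is a polynomial in $q$ alone.

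If $p^i$ occurs in $\Phi$, then $\alpha_k^i$ is comparable to $\mu_k$, and $\alpha_k\to\infty$ forces $b(v)=c_{i0}\neq0$. If $q^j$ occurs, then $|\beta_k|\to\infty$ because $\mu_k\to\infty$, and in the same way $b(w)=c_{0j}\neq0$. As $\ip u\Phi\equiv0$, this proves \eqref{eq:Lead}.

Suppose that $D^\infty$ has interior points. Then we can take $w\in D^\infty$, so that $b(v),b(w)\in K$. By \eqref{eq:Lead}, $u$ is critical on $\R_+v$ or on $\R_+w$. Closed convex cones in the plane are polyhedral, so $D':=\varepsilon\bB+D^\infty$ is as required for small $\varepsilon>0$.

Otherwise $D^\infty$ lies in a line. Then $v$ is determined up to sign, and we can use the same $w$ for all $u$. By \eqref{eq:Lead}, $\bd K^*$ is covered by at most two linear hyperplanes. Since $K^*$ is the closure of its interior, it is a union of closed chambers of these hyperplanes. It contains their intersection, and so $\dim K\leq2$.
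\end{proof}

\subsection{The characterization}

\begin{theorem}\label{th:Rigid}
Let $F:D\to\bE$ be a polynomial map in $n$ variables that realizes a pointed cone $K$. Assume one of the following:
\begin{itemize}
\item[a)] $D$ is definable;
\item[b)] $\deg F\leq3$;
\item[c)] $n\leq2$.
\end{itemize}
Then $K=A(\bS^n_+)$ for a linear map $A:\bS^n\to\bE$. Conversely, every closed cone of this form is realized by $x\mapsto A(xx^T)$ on $\R^n$.
\end{theorem}

\begin{proof}
We may assume that $K\neq\{0\}$ and that $F$ is normalized. A decrease of $n$ is harmless, since $\bS^l_+$ is a linear image of $\bS^n_+$ for $l\leq n$. Fix $a\in\inter K^*$, a finitely generated cone $C_0\subset K^*$ containing a ball $a+\delta\bB$, and a dense sequence $u_1,u_2,\dots$ in $\bd K^*$. Put $C_N:=C_0+\R_+u_1+\dots+\R_+u_N$.

We need a closed convex definable neighborhood $D_N$ of $0$ on which $u_1,\dots,u_N$ are critical and $\ip uF$ is convex for all $u\in C_N$. In case a), take $D_N:=D$. In case b), take
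\[
D_N:=\{x\in\R^n\mid\nabla^2\ip uF(x)\succeq0\ \ \forall u\in C_N\}\supset D.
\]
This set is closed and semialgebraic, and it is convex because the Hessians are affine in $x$. In case c) with $n=1$, the set $D$ is an interval and a) applies. For $n=2$, Lemma \ref{lem:Two} provides $D_N:=D'$ unless $\dim K\leq2$. In that event $K$ is generated by two vectors, and is an image of $\bS^2_+$.

Lemma \ref{lem:Pencil} now gives linear maps $B_N:\bE\to\bS^{l_N}$, $l_N\leq n$, with $B_N(a)=I$, $B_N(C_N)\subset\bS^{l_N}_+$ and $\lambda_{\min}(B_N(u_i))=0$ for $i\leq N$. Since $I\pm\delta B_N(u)\succeq0$ for $u\in\bB$, these maps are uniformly bounded. Along a subsequence, $l_N=l$ is constant and $B_N\to B$. Then $B(a)=I$, and $\lambda_{\min}(B(\cdot))$ vanishes on $\bd K^*$ by density.

Every $u\in\bE$ can be written as $u=\bar u+\lambda a$ with $\bar u\in\bd K^*$, and $u\in K^*$ exactly if $\lambda\geq0$. As $\lambda_{\min}(B(u))=\lambda$, we obtain
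\[
K^*=\{u\mid B(u)\succeq0\}=\big(B^*(\bS^l_+)\big)^*,
\]
where $B^*$ is the adjoint of $B$. The cone $B^*(\bS^l_+)$ is closed because $\ip a{B^*X}=\tr X$. Hence it equals $K$.

For the converse, let $F(x)=A(xx^T)$. Then $F''(x)[w,w]=2A(ww^T)\in K$, and $\tau^{-2}(\tau w,F(\tau w))\to(0,A(ww^T))$ as $\tau\to\infty$. Thus $K_F\subset K\subset K^F$, and Lemma \ref{lem:Basic} a) applies.
\end{proof}

Linear images of $\bS^n_+$ are semialgebraic, which gives the following consequence.

\begin{corollary}\label{cor:Sharp}
A pointed closed convex cone that is not semialgebraic is realized by no polynomial map of degree at most three, and by no polynomial map on a definable domain, whatever the number of variables. In particular, the degree in Theorem \ref{th:Univ} is optimal if $\dim\bE\geq3$.
\end{corollary}

\section{The number of variables}\label{sec:Var}

Let $K\neq\{0\}$ be a pointed closed convex cone. We write $\nu(K)$ for the least number of variables of a polynomial map realizing $K$, and $\zeta(K)$ for the dimension of the Zariski closure of the union of its extreme rays.

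\subsection{Lower and upper bounds}

The upper bound rests on the classical fact that an irreducible variety is birational to a hypersurface. We need a version that misses no points.

\begin{lemma}\label{lem:Cover}
Let $S$ be a real algebraic subset of a hyperplane $\{b\in\bE\mid\ip ab=1\}$, and let $k\geq1$ satisfy $k>\dim S$. Then there is a polynomial map $\gamma:\R^k\to\bE$ with $S\subset\R_{++}\gamma(\R^k)$.
\end{lemma}

\begin{proof}
Call an algebraic set $T\subset S$ {\em admissible} if there are a polynomial map $\gamma$ and a nonzero polynomial $p$ on $\R^k$ with $S\setminus T\subset\R_{++}\gamma(\{p=0\})$. The set $S$ is admissible. Let $T\neq\emptyset$ be admissible, and let $T_1$ be an irreducible component of maximal dimension $j<k$. We show that $T_1$ can be replaced by an algebraic set of smaller dimension. Finitely many such steps lead to $T=\emptyset$.

By the primitive element theorem, the function field of $T_1$ is generated by $j+1\leq k$ polynomial functions. So there are polynomial maps $\pi:\bE\to\R^k$, $\beta:\R^k\to\bE$ and $h:\R^k\to\R$ with
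\[
\beta(\pi(b))=h(\pi(b))\,b\quad\forall b\in T_1,\qquad h\circ\pi\not\equiv0\text{ on }T_1.
\]
Multiplying $\beta$ and $h$ by $h$, we may assume $h\geq0$. Translating $\pi$, and shifting the arguments of $\beta$ and $h$ accordingly, we may assume $p\circ\pi\not\equiv0$ on $T_1$. The Zariski closure $W$ of $\pi(T_1)$ is irreducible of dimension at most $j$. It is the zero set of a nonzero polynomial $p_1\geq0$. Put
\[
\tilde\gamma:=p_1\gamma+p^2\beta,\qquad\tilde p:=pp_1.
\]
On $\{p=0\}\setminus W$, the map $\tilde\gamma$ is a positive multiple of $\gamma$. For $b\in T_1$ we have $\tilde\gamma(\pi(b))=(p^2h)(\pi(b))\,b$. Hence a point of $S$ outside $\R_{++}\tilde\gamma(\{\tilde p=0\})$ lies in another component of $T$, or in one of the sets
\[
\{b\in T_1\mid(ph)(\pi(b))=0\},\qquad S\cap\R_{++}\gamma(W\cap\{p=0\}).
\]
The first is a proper algebraic subset of $T_1$. The second is the image under $\gamma/\ip a\gamma$ of a semialgebraic subset of $W\cap\{p=0\}\subsetneq W$. Both have dimension less than $j$, and so do their Zariski closures.
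\end{proof}

\begin{theorem}\label{th:Var}
Every pointed closed convex cone $K\neq\{0\}$ satisfies
\[
\zeta(K)\leq\nu(K)\leq\min\{\zeta(K)+4,\ \dim K+3\}.
\]
\end{theorem}

\begin{proof}
Fix $a\in\inter K^*$. For the lower bound, let $F:D\to\bE$ be a normalized polynomial map in $n$ variables realizing $K$, and put $H:=F(D)^\infty\subset K$. The cone $\co H$ is closed, since $H\cap\{\ip a\cdot=1\}$ is compact. Suppose that $b\in K\setminus\co H$. Separating, and adding a small multiple of $a$, we find $u$ with $\ip ub<0$ and $\ip u\cdot>0$ on $H\setminus\{0\}$. Then $\ip uF$ is bounded below on $D$, for otherwise some sequence $F(x_k)/|F(x_k)|$ would converge to a unit vector $h\in H$ with $\ip uh\leq0$. Lemma \ref{lem:Basic} b) gives $u\in K^*$, a contradiction.

Thus $K=\co H$, and $H$ contains every extreme ray of $K$. The semialgebraic set
\[
Z:=\{(\lambda,\lambda F(x))\mid\lambda>0,\ x\in\R^n\}
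\]
has dimension at most $n+1$, and $\{0\}\times H\subset\cl Z\setminus Z$. Therefore $\zeta(K)\leq n$.

For the upper bounds we may assume $\bE=\lin K$ and fix a unit vector $e\in\inter K$. Theorem \ref{th:Univ} gives $\nu(K)\leq\dim K+3$. Let $\zeta:=\zeta(K)$. The Zariski closure of the union of the extreme rays is invariant under positive scalings, so its intersection $S$ with $\{\ip a\cdot=1\}$ has dimension less than $\zeta$. Multiplying the map from Lemma \ref{lem:Cover} by a new scalar variable, we obtain a polynomial map $\gamma_0:\R^{\zeta+1}\to\bE$ whose image contains all extreme rays of $K$.

Apply Lemma \ref{lem:Form} with $\gamma:=\gamma_0+2e$, $c:=1$ and $\varphi(\xi):=(1+|\xi|^2)^N$, homogenizing to a sufficiently high degree. Since
\[
\varphi''(\xi)[w,w]\geq2N(1+|\xi|^2)^{N-1}|w|^2,
\]
condition \eqref{eq:Curv} holds for all $\xi$ once $N$ is large. The resulting form $G$ in $\zeta+3$ variables has $b+3e\in G(\Theta)$ for every point $b$ of an extreme ray. Letting $b$ tend to infinity along the ray, we see that $\clcone G(\Theta)$ contains all extreme rays, and so equals $K$. Theorem \ref{th:Glue} with $L=K$ realizes $K$ in $\zeta+4$ variables.
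\end{proof}

\subsection{Examples}

\subsubsection{The semidefinite and exponential cones}

The extreme rays of $\bS^n_+$ form the $n$-dimensional semialgebraic set $\{xx^T\mid x\in\R^n\}$. Hence $\nu(\bS^n_+)=n$, and the lower bound in Theorem \ref{th:Var} is attained.

The exponential cone $\cl\{b\in\R^3\mid b_2>0,\ b_3\geq b_2\exp(b_1/b_2)\}$ is pointed and not semialgebraic. By Theorem \ref{th:Univ}, a quartic in six variables realizes it. By Corollary \ref{cor:Sharp}, no cubic does, and neither does any polynomial map on a definable domain.

\subsubsection{Polyhedral cones}

Our last result shows that the bound $n\leq2$ in Theorem \ref{th:Rigid} c) is sharp as well.

\begin{proposition}\label{prop:Poly}
Let $K$ be a pointed polyhedral cone with $N\geq3$ extreme rays $\R_+b_1,\dots,\R_+b_N$.
\begin{itemize}
\item[a)] Among polynomial maps that have a definable domain or degree at most three, the least number of variables needed to realize $K$ is $N$.
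\item[b)] Without these restrictions it is $\nu(K)=3$.
\end{itemize}
\end{proposition}

\begin{proof}
Suppose that $K=A(\bS^n_+)$, so that $K^*=\{u\mid A^*u\succeq0\}$. We argue as in \cite[Section 5.1]{SPW}. After the common kernel of the matrices $A^*u$ is removed, $\det A^*u$ is a polynomial of degree at most $n$ that is positive on $\inter K^*$. It vanishes on the $N$ facets of $K^*$, so it has $N$ distinct linear factors. Hence $n\geq N$, and both lower bounds follow from Theorem \ref{th:Rigid}.

The map $\sum_{i=1}^Nx_i^2b_i$ on $\R^N$ completes the proof of a). For b), assume $\bE=\lin K$. Hermite interpolation gives a polynomial $\gamma:\R\to\bE$ with $\gamma(i)=b_i$ and $\gamma'(i)=\gamma''(i)=0$ for $i=1,\dots,N$. Let $G$ be a form of degree $d\geq4$ on $\R^2$ with $G(\xi,1)=\gamma(\xi)$, and put $\theta_i:=(i,1)$. For $W=(w,0)+\lambda\theta_i$, the identities \eqref{eq:Euler} give
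\[
G''(\theta_i)[W,W]=d(d-1)\lambda^2b_i\in K.
\]
Thus $b_i\in G(\Theta)$ for all $i$, and Theorem \ref{th:Glue} with $L=K$ realizes $K$ in three variables.
\end{proof}

The difference $\nu(K)-\zeta(K)$ therefore takes the values $0$ and $2$. We do not know whether it can be $3$ or $4$.

\end{document}
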